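# On the Residual Equivocation of Stego Keys in Matrix Embedding: A One-Half Law at Low Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—A stego key that is used repeatedly leaks to an attacker who knows the covers. The lower bound of Zhang and Li on the unicity distance diverges as the hiding redundancy tends to zero, which suggests that a code at capacity might keep its whole key. We study how much of the key can survive unlimited observation, for binary matrix embedding with uniformly distributed messages. The key is the row space of an $m\times N$ matrix, so it carries at most about $m(N-m)$ bits. At every rate up to the hiding capacity, block-triangular keys keep half of this amount perfectly secret. In the low-rate limit, where first $N\to\infty$ and then the change rate tends to zero, no key distribution and no embedding algorithm keeps more at zero redundancy. In the same limit we determine the whole tradeoff: a redundancy of $\rho$ bits per change protects exactly a fraction $\Psi(\rho)$, where $\Psi$ is the inverse of the Cramér function of the uniform distribution on $[0,1]$. The upper bound uses the entropic Freiman–Ruzsa theorem. The exact fraction at a fixed rate remains open.

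## I. Introduction

A stegosystem should hide the presence of a message, and it should also prevent an attacker from extracting the embedded sequence. The second requirement rests on the stego key. Following Shannon [2], Zhang and Li [1] measured it by the unicity distance $n_0$, the number of pairs of cover and stego objects needed to determine the key. They proved that
$$n_0\ge \frac{R_k}{C(D)-R+\varepsilon},\tag{1}$$
where $R_k$ is the key rate, $R$ is the message rate and $C(D)$ is the hiding capacity at distortion $D$. They called $C(D)-R$ the hiding redundancy, and concluded that a smaller redundancy makes extraction harder.

The standard way to approach the capacity is matrix embedding, in which the message is a syndrome of the stego object [3]–[5]. Its secrecy has been studied in terms of equivocation by Regalia [6] and by Chen et al. [7]. A bound of type (1) subtracts a fixed leakage per pair from the key entropy, so it becomes empty when there are many pairs. To our knowledge, the largest equivocation that can survive arbitrarily many pairs has not been determined. For the usual embedding algorithms, the question is how many linear codes can share one set of light coset representatives, that is, tile the Hamming space with the same tile [8].

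In this paper the designer may choose any key distribution and any embedding algorithm. Covers are binary, and messages are uniform and unknown to the attacker. Let $\kappa(R,D)$ be the largest fraction of the $m(N-m)$ possible key bits that can stay hidden as $N\to\infty$. We prove that $\kappa(R,D)\ge 1/2$ whenever $0<R\le C(D)$ and $0<D<1/2$, using codes of infinite unicity distance. Our main result is that, for each fixed $\rho\ge0$,
$$\lim_{D\to0}\kappa\big(C(D)-\rho D,\,D\big)=\Psi(\rho):=\inf_{\lambda>0}\frac1\lambda\left(\rho\ln2+\ln\frac{e^\lambda-1}{\lambda}\right).\tag{2}$$
Here $\Psi(0)=1/2$, and $\Psi$ increases to $1$. So at low rates a code at capacity must eventually lose half of a full-size key. It is a larger redundancy that allows more of the key to be kept.

The construction is an instance of a familiar device: a block-triangular matrix can be decoded with the same region as its diagonal part. Agrell and Allen [9] use this for lattice quantizers. The main work is the upper bound. We reveal random vectors of the key one at a time, as in the conditioning arguments of [10], [11]. The entropic Balog–Szemerédi–Gowers argument of Tao [12] and the theorem of Gowers, Green, Manners and Tao [13] show that the next vector is usually almost uniform on a subspace. A symmetry argument then shows that this subspace must shrink quickly.

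Section II proves the upper bound. Section III gives the construction and completes the proof of (2). Section IV applies the results to Hamming codes, and Section V concludes.

## II. Information-Theoretic Analysis of the Residual Equivocation

### A. Notations and Definitions

Let $G=\mathbb F_2^N$. We write $\log$ for the binary logarithm, $H$ for entropy and $h$ for the binary entropy function. Covers are uniform on $G$ and distortion is the fraction of changed bits, so $C(D)=h(D)$ for $0<D<1/2$ [1]. Throughout,
$$\Lambda=\log(1/D)>1 .$$

**Definition 1.** A *linear steganographic code* with parameters $(N,m)$ consists of the following.

- The key $K$ is a random $m$-dimensional subspace of $G$, with any distribution. Each of its values has a fixed $m\times N$ matrix $A_K$ whose rows span it.
- The embedding algorithm, which may be randomized, maps a cover $\tilde X$, a message $M\in\mathbb F_2^m$ and the key to a stego object $X$ with $A_KX=M$.

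The message is uniform, and $M,\tilde X,K$ are independent. The distortion is the mean Hamming weight of $X+\tilde X$, divided by $N$.

Two matrices with the same row space differ only by a relabeling of the messages, so we count them as one key. There are $2^{m(N-m)+O(1)}$ possible keys.

**Definition 2.** Let one key be used for a sequence of embeddings that are independent given the key. The *residual equivocation* under known-cover attack is
$$H_{\rm res}=\lim_{n\to\infty}H\big(K\mid(\tilde X_1,X_1),\dots,(\tilde X_n,X_n)\big).$$
We let $\kappa(R,D)$ be the supremum of $\limsup H_{\rm res}/(m(N-m))$ over all sequences of codes with $N\to\infty$, $m/N\to R$ and distortion at most $D+o(1)$.

For a real function $f$ on $G$, put $\hat f(u)=\sum_xf(x)(-1)^{u\cdot x}$, and put $f(Q)=\sum_{x\in Q}f(x)$ for $Q\subseteq G$. For a subspace $W$, Parseval's identity gives
$$\mathbb E_{u\in W}\hat f(u)=f(W^\perp),\qquad \|f\|_W^2:=\mathbb E_{u\in W}\hat f(u)^2=\sum_{Q\in G/W^\perp}f(Q)^2 .\tag{3}$$
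Subspaces carry the metric $\operatorname{dist}(W,W')=\dim(W+W')-\dim(W\cap W')$. If $f\ge0$, then
$$\|f\|_W^2\le\|f\|_{W\cap W'}^2\le2^{\operatorname{dist}(W,W')}\|f\|_{W'}^2 .\tag{4}$$
The first inequality follows from the last expression in (3), and the second from the definition of $\|f\|_W$.

The Ruzsa distance between distributions on $G$ is $d[p;p']=H(p*p')-\frac12H(p)-\frac12H(p')$. It satisfies the triangle inequality. We use the following case of [13, Theorem 1.8]: *for every distribution $p$ on $G$ there is a subspace $W$ with*
$$d[p;\operatorname{unif}_W]\le6\,d[p;p].\tag{5}$$

### B. Keys That Share a Change Distribution

For a distribution $P$ on $G$, let $\mathcal F_m(P)$ be the set of $m$-dimensional subspaces $V$ such that $\hat P$ vanishes on $V\setminus\{0\}$. Equivalently, a matrix whose rows form a basis of $V$ maps $P$ to the uniform distribution.

Let $P_K$ be the distribution of the change $X+\tilde X$ given $K$. The syndrome of the change is $M+A_K\tilde X$, which is uniform, so $K\in\mathcal F_m(P_K)$. Now $P_K$ has finitely many possible values. The empirical distribution of $n$ changes therefore identifies it with error probability tending to zero, and Fano's inequality gives
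$$H_{\rm res}\le H(K\mid P_K)\le\mathbb E\log|\mathcal F_m(P_K)| .\tag{6}$$
It remains to count.

**Theorem 1.** *Fix $0<D<1/2$. Let $P$ be any distribution on $G$ with $\mathcal F_m(P)\ne\emptyset$. Let $q_1\ge\dots\ge q_N$ be the probabilities under $P$ that the individual coordinates equal $1$, and let $w=\sum_iq_i$. Then*
$$\log|\mathcal F_m(P)|\le\Lambda\sum_{i=1}^N(N-i)q_i+N\Delta+O_D\!\left(\frac{N^2}{\log N}\right),$$
*where*
$$\Delta=(\Lambda+\log\Lambda)w+6DN-(1-1/\Lambda)m .$$

Write $\mathcal F=\mathcal F_m(P)$, and order the coordinates so that $q_i$ belongs to coordinate $i$. Gibbs' inequality gives $h(q)\le q\log(1/c)+\log(1+c)$ for $c>0$. Hence, for all positive $c_1,\dots,c_N$,
$$m\le H(P)\le\sum_i\big(q_i\log(1/c_i)+c_i\log e\big).\tag{7}$$
The choice $c_i=D$ shows that $\Delta\ge0$. We may therefore assume that $N$ is large in terms of $D$.

The proof needs three lemmas. The first attaches a function $\mu_W$ to every subspace $W$ and bounds its norm from above. The second finds subspaces that describe $\mathcal F$. The third bounds the norm from below on those subspaces.

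*1) Test functions.* Let $J(W)$ be the set of positions at which some vector of $W$ has its first $1$. Then $|J(W)|=\dim W$, and the coordinates in $J(W)$ of a uniform vector of $W$ are independent fair bits. Since $J$ is monotone under inclusion, $J(W)$ and $J(W')$ differ in at most $\operatorname{dist}(W,W')$ positions.

Put $\gamma_i=\sqrt{D/\Lambda}$ for $i\in J(W)$ and $\gamma_i=D$ otherwise. Define
$$g_W(x)=\prod_i\gamma_i^{\,x_i-q_i},\qquad \mu_W=g_W*P\ \ge 0 .$$
Then $\hat\mu_W=\hat g_W\hat P$ vanishes on $V\setminus\{0\}$ for every $V\in\mathcal F$. Moreover,
$$\mu_W(0)\ge1,\qquad \mu_W\le D^{-\operatorname{dist}(W,W')}\mu_{W'} .\tag{8}$$
The first bound is Jensen's inequality for $\sum_xP(x)g_W(x)$. The second holds because $D\le\gamma_i\le1$.

**Lemma 2.** *Let $r\ge0$. If $\dim(V\cap W)\ge m-r$ for some $V\in\mathcal F$, then*
$$\log\|\mu_W\|_W^2\le\Lambda\sum_{i\notin J(W)}q_i+\Delta+r .$$

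*Proof.* We have $\hat g_W(u)=c\prod_i(1+\gamma_i(-1)^{u_i})$, where $c=\prod_i\gamma_i^{-q_i}$ satisfies
$$2\log c\le\Lambda\sum_{i\notin J(W)}q_i+(\Lambda+\log\Lambda)w .$$
Bound each factor with $i\notin J(W)$ by $e^D$. For the other factors use independence, $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$. This gives
$$\mathbb E_{u\in W}(\hat g_W(u)/c)^{2\Lambda}\le e^{2\Lambda DN}\cosh\big(2\sqrt{\Lambda D}\big)^N\le e^{4\Lambda DN}.$$
By (4), $\|P\|_W^2\le\|P\|_{V\cap W}^2=2^{-\dim(V\cap W)}\le2^{r-m}$. Since $|\hat P|\le1$, Hölder's inequality yields
$$\|\mu_W\|_W^2\le\big(\mathbb E_W\,\hat g_W^{2\Lambda}\big)^{1/\Lambda}\big(\mathbb E_W\,\hat P^2\big)^{1-1/\Lambda}\le c^2e^{4DN}2^{(r-m)(1-1/\Lambda)} .$$
The claim follows because $4\log e<6$. ∎

*2) Revealing the key.* Choose $V$ uniformly from $\mathcal F$. Given $V$, let $U_1,U_2,\dots$ be independent and uniform in $V$, and let $S_j$ be the span of $U_1,\dots,U_j$.

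Given these $j$ vectors, $V$ is uniform among the members of $\mathcal F$ that contain $S_j$. The conditional distribution of each later vector thus depends only on $S_j$. We call it $p_{S_j}$. Put
$$z_j=H(U_{j+1}\mid U_1,\dots,U_j)=\mathbb E H(p_{S_j}),\qquad\delta_j=z_{j-1}-z_j .$$
The vectors are exchangeable, so $\delta_j\ge0$ and $\sum_{j\ge1}\delta_j\le N$.

**Lemma 3.** *To each subspace $S$ contained in a member of $\mathcal F$ one can assign a subspace $W_S\supseteq S$ and a number $\sigma_S\ge0$ with the following properties.*

(a) *$H(p_S)\le\dim W_S+\sigma_S$, and some $V\in\mathcal F$ has $\dim(V\cap W_S)\ge m-\sigma_S$.*

(b) *The support of $p_S$ contains at least a fraction $2^{-\sigma_S-1}$ of $W_S$.*

(c) *If $U\sim p_S$ and $y\notin W_S^\perp$, then $\Pr[U\cdot y=1]\ge2^{-\sigma_S}/10$.*

(d) *For $j\ge1$,*
$$\mathbb E\,\sigma_{S_j}\le36\delta_j,\qquad \mathbb E\operatorname{dist}(W_{S_j},W_{S_{j+1}})\le2+72\delta_j+2\delta_{j+1}.$$

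*Proof.* For $U\sim p$ and a subspace $W$, let $\sigma(p,W)=2d[p;\operatorname{unif}_W]$. Then
$$\begin{aligned}\sigma(p,W)&=2H(U\bmod W)+\dim W-H(U)\\&=H(U\bmod W)+\big[\dim W-H(U\mid U\bmod W)\big].\end{aligned}\tag{9}$$
Both terms in the last line are nonnegative. Let $W_S^0$ minimize $\sigma(p_S,\cdot)$, and let $\sigma_S$ be the minimum. From now on $U\sim p_S$.

Minimality has two consequences. First, $S\subseteq W_S^0$. Indeed, $p_S$ is invariant under translation by $S$, so adjoining a vector of $S\setminus W_S^0$ would lower (9) by one. Second, let $y\notin(W_S^0)^\perp$. Replacing $W_S^0$ by $W_S^0\cap y^\perp$ changes (9) by at most $2H(U\cdot y)-1$. Hence $H(U\cdot y)\ge1/2$, which forces $\Pr[U\cdot y=1]\ge1/10$.

The last line of (9) is an average over cosets. So some coset $\xi$ of $W_S^0$ satisfies
$$\log\frac1{p_S(\xi)}+\big[\dim W_S^0-H(U\mid U\in\xi)\big]\le\sigma_S .$$
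This coset has probability at least $2^{-\sigma_S}$, and at least a fraction $2^{-\sigma_S}$ of it lies in the support of $p_S$. Let $W_S$ be the span of $W_S^0$ and $\xi$. Then (b) holds. If $y$ is orthogonal to $W_S^0$ but not to $W_S$, then $u\cdot y=1$ on all of $\xi$. Together with the previous paragraph, this proves (c).

By (9), $H(U\bmod W_S^0)\le\sigma_S$, which gives the first part of (a). The second part holds because, given $V$, the entropy of $U\bmod W_S^0$ is $m-\dim(V\cap W_S^0)$, and conditioning does not increase entropy.

For (d), let $B=U_{j+1}$, and let $B'$ be a copy of $B$ that is conditionally independent of it given $U_1,\dots,U_j$. In this paragraph all entropies are conditioned on $U_1,\dots,U_{j-1}$. Each of $U_j,B,B',B+U_j,B'+U_j$ has entropy $z_{j-1}$, and $H(U_j,B,B')=z_{j-1}+2z_j$. The pairs $(B,B')$ and $(B+U_j,B'+U_j)$ together determine $(U_j,B,B')$, and each determines $B+B'$. Submodularity gives
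$$H(B+B')+z_{j-1}+2z_j\le4z_{j-1}.$$
Therefore $\mathbb E\,d[p_{S_j};p_{S_j}]=H(B+B'\mid U_j)-z_j\le3\delta_j$. By (5), $\mathbb E\sigma_{S_j}\le36\delta_j$.

Finally, $\operatorname{dist}(W,W')=2d[\operatorname{unif}_W;\operatorname{unif}_{W'}]$. The triangle inequality and minimality give
$$\operatorname{dist}(W^0_{S_j},W^0_{S_{j+1}})\le2\sigma(p_{S_{j+1}},W^0_{S_j}).$$
The conditional mean of $p_{S_{j+1}}$ given $S_j$ is $p_{S_j}$. By the first line of (9) and concavity of entropy,
$$\mathbb E\,\sigma(p_{S_{j+1}},W^0_{S_j})\le\mathbb E\sigma_{S_j}+\delta_{j+1}.$$
Passing from $W^0$ to $W$ adds at most $2$ to the distance. ∎

*3) A lower bound on the norm.* Call a value $S$ of $S_j$ *regular* if
$$\dim S=j,\qquad\sigma_S\le\tfrac14\log N,\qquad\mathbb E\big[\operatorname{dist}(W_S,W_{S_{j+1}})\mid S_j=S\big]\le\log N .$$
We have $\Pr[\dim S_j<j]\le2^{j-m}$. With Lemma 3(d) and Markov's inequality, this gives
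$$\sum_{j=1}^{m}\Pr[S_j\text{ is not regular}]=O(N/\log N).\tag{10}$$

**Lemma 4.** *Let $1\le j\le m-\sqrt N$ and $W=W_{S_j}$. Let $\mathcal B$ be the event that $S_j$ is regular and $\|\mu_W\|_W^2<2^{\,j-N^{2/3}}$. Then*
$$\Pr[\mathcal B]\le2^{-N^{2/3}+O_D(\sqrt N)}.$$

*Proof.* Write $S=S_j$, $S'=S_{j+1}$, $W'=W_{S'}$, $\mu=\mu_W$ and $\mu'=\mu_{W'}$. Put $T=S^\perp\setminus S'^\perp$. We estimate the part of $\mu$ on $T$ in two ways, first given $S$ and then given $S'$.

Fix a regular $S$, and let $L=W^\perp\subseteq S^\perp$. The function $f=\mu1_{S^\perp}$ has transform $\hat f(u)=\mathbb E_{s\in S}\hat\mu(u+s)$. If $u\notin S$ lies in the support of $p_S$, then $u+S\subseteq V\setminus\{0\}$ for some $V\in\mathcal F$, so $\hat f(u)=0$. By Lemma 3(a) and (b), such $u$ form a fraction at least
$$2^{-\sigma_S-1}-2^{\,j-m+\sigma_S}\ge\tfrac14N^{-1/4}$$
of $W$. The mean of $\hat f$ on $W$ is $\mu(L)\ge\mu(0)\ge1$. Its variance is therefore at least $\frac14N^{-1/4}$. By (3), this says that
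$$\sum_{Q\in S^\perp/L,\ Q\ne L}\mu(Q)^2\ge\tfrac14N^{-1/4}.\tag{11}$$

Let $\mathcal C$ be the event $\operatorname{dist}(W,W')\le\sqrt N$. A vector $y\in S^\perp\setminus L$ lies in $T$ exactly when $U_{j+1}\cdot y=1$. By Lemma 3(c) and regularity,
$$\Pr[\,y\in T\text{ and }\mathcal C\mid S\,]\ge\tfrac1{10}N^{-1/4}-N^{-1/2}\log N\ge\tfrac1{20}N^{-1/4}.$$
So each coset in (11) satisfies $\mathbb E[\mu(Q\cap T)1_{\mathcal C}\mid S]\ge\frac1{20}N^{-1/4}\mu(Q)$. Square, apply Jensen's inequality and sum over $Q$. For large $N$ we obtain
$$\mathbb E\big[\|\mu1_T\|_W^2\,1_{\mathcal C}\mid S\big]\ge1/N .\tag{12}$$

Put $\Gamma=(2/D^2)^{\sqrt N}$. On $\mathcal C$, inequalities (4) and (8) give
$$\|\mu1_T\|_W^2\le\Gamma\|\mu'1_T\|_{W'}^2,\qquad\|\mu'\|_{W'}^2\le\Gamma\|\mu\|_W^2 .$$
Let $\mathcal B'$ be the event that $\dim S'=j+1$ and $\|\mu'\|_{W'}^2\le\Gamma2^{\,j-N^{2/3}}$. It depends only on $S'$. It holds whenever $\mathcal B$ and $\mathcal C$ hold and $T\neq\emptyset$. Hence (12) implies
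$$\Pr[\mathcal B]\le N\Gamma\,\mathbb E\big[\|\mu'1_T\|_{W'}^2\,1_{\mathcal B'}\big].\tag{13}$$

Now fix $S'$ of dimension $j+1$. The probability of a tuple $(U_1,\dots,U_{j+1})$ depends only on its span. Thus $S$ is a uniformly random hyperplane of $S'$.

Since $S'\subseteq W'$, all vectors in a coset $Q$ of $W'^\perp$ define the same linear functional on $S'$. The coset lies in $T$ if this functional has kernel $S$, and is disjoint from $T$ otherwise. The first case has probability at most $1/(2^{j+1}-1)\le2^{-j}$. By (3),
$$\mathbb E\big[\|\mu'1_T\|_{W'}^2\mid S'\big]\le2^{-j}\|\mu'\|_{W'}^2 .$$
Substituting in (13) gives $\Pr[\mathcal B]\le N\Gamma^22^{-N^{2/3}}$. ∎

*Proof of Theorem 1.* The expected number of linear relations among $U_1,\dots,U_m$, including the trivial one, is less than $2$. Hence $\mathbb E[m-\dim S_m]\le1$. Given $S_m$, the space $V$ is determined by $m-\dim S_m$ further vectors. Therefore
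$$\log|\mathcal F|=H(V)\le\sum_{j=0}^{m-1}z_j+N .\tag{14}$$

Put $\Delta'=\Delta+2N^{2/3}$. Let $n_j$ be the number of $t\in\{0,\dots,N-1\}$ with
$$j\le\Lambda(q_1+\dots+q_t)+\Delta' .\tag{15}$$
Suppose that $1\le j\le m-\sqrt N$, that $S_j$ is regular, and that the event of Lemma 4 does not occur. Lemmas 2 and 3(a) then show that (15) holds for $t=N-\dim W_{S_j}$. It also holds for every larger $t$, so $\dim W_{S_j}\le n_j$. By Lemma 3(a), $H(p_{S_j})\le n_j+\log N$.

In all other cases use $H(p_{S_j})\le N$. By (10), Lemma 4 and (14),
$$\log|\mathcal F|\le\sum_{j\ge1}n_j+O_D(N^2/\log N).$$
Counting the pairs $(j,t)$ in (15) by $t$ gives
$$\sum_{j\ge1}n_j\le\sum_{t=0}^{N-1}\big(\Lambda(q_1+\dots+q_t)+\Delta'\big)=\Lambda\sum_i(N-i)q_i+N\Delta' .$$
This proves the theorem. ∎

### C. The Role of the Hiding Redundancy

We write the redundancy as $h(D)-R=\rho D$. Thus $\rho$ is the number of bits per change by which the embedding efficiency $R/D$ falls short of its upper limit. We use the estimate
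$$D\Lambda+D(1-D)\log e\le h(D)\le D\Lambda+D\log e .\tag{16}$$

Let $Z(\lambda)=\int_0^1e^{\lambda x}dx=(e^\lambda-1)/\lambda$. Jensen's and Hoeffding's inequalities give $\lambda/2\le\ln Z(\lambda)\le\lambda/2+\lambda^2/8$. Hence $\Psi(0)=1/2$ and $\Psi(\epsilon)\le1/2+\sqrt\epsilon$. As an infimum of affine functions, $\Psi$ is concave, and so
$$\Psi(\rho+\epsilon)\le\Psi(\rho)+\sqrt\epsilon .\tag{17}$$

**Corollary 5.** *Fix $\rho\ge0$ and let $R=h(D)-\rho D$. As $D\to0$,*
$$\kappa(R,D)\le\Psi(\rho)+O_\rho\!\left(\frac{\log\Lambda}{\Lambda}\right).$$
*For codes in which, under each key, all positions are changed with equal probability, $\Psi(\rho)$ may be replaced by $1/2$.*

*Proof.* Take a sequence of codes as in Definition 2. Let $q_i,w,\Delta$ be the quantities of Theorem 1 for $P_K$. They depend on the key, and $\mathbb Ew\le DN+o(N)$.

Fix $\lambda>0$ and apply (7) with $c_i=De^{\lambda(1-i/N)}/Z(\lambda)$. These numbers sum to at most $DN$, so
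$$m\le(\Lambda+\log Z(\lambda))\,w-\lambda\log e\sum_i(1-i/N)q_i+DN\log e .$$
Average over the key and use (16):
$$\mathbb E\sum_i(1-i/N)q_i\le DN\,\frac{\rho\ln2+D+\ln Z(\lambda)}{\lambda}+o(N).$$
Let $N\to\infty$ and then optimize over $\lambda$. The fraction becomes $\Psi(\rho+D\log e)$, which is $\Psi(\rho)+O(\sqrt D)$ by (17).

By (16), $R=D(\Lambda+O_\rho(1))$, and hence $\mathbb E\Delta\le O_\rho(DN\log\Lambda)+o(N)$. Now (6) and Theorem 1 give
$$\limsup H_{\rm res}/N^2\le D\Lambda\Psi(\rho)+O_\rho(D\log\Lambda).$$
Dividing by $R(1-R)$ proves the first claim. For the second, use $\sum_i(1-i/N)q_i\le w/2$, which holds when the $q_i$ are equal. ∎

At low rates, then, a bounded redundancy per change helps only if it is spent on making some positions more likely to change than others. The next section does exactly this.

## III. Codes with Triangular Keys

### A. The Embedding Algorithm

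Binary linear codes meet the sphere-covering bound asymptotically [14, Ch. 12]. In terms of check matrices: for $0<\delta<1/2$ there are matrices with $b$ columns and $bh(\delta)-o(b)$ independent rows for which every syndrome comes from a vector of weight at most $\delta b$. Deleting rows preserves this property.

**Theorem 6.** *Fix $t\ge1$. For $1\le a\le t$, let $0<D_a<1/2$ and $0<r_a\le h(D_a)$. There is a sequence of codes whose rates tend to $\frac1t\sum_ar_a$ and whose distortions are at most $\frac1t\sum_aD_a$, such that the key is independent of any number of pairs and*
$$\frac{H(K)}{N^2}\to\frac1{t^2}\sum_{a<a'}r_a(1-r_{a'}).$$

*Proof.* Let $N=tb$. Fix public matrices $A_{aa}$ of size $m_a\times b$, with $m_a=r_ab+o(b)$, that have the covering property for $\delta=D_a$. Let $\Omega_a$ contain exactly one vector of weight at most $D_ab$ for each syndrome of $A_{aa}$. In each $A_{aa}$, mark $m_a$ linearly independent columns.

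The secret matrix $A$ is block upper triangular with these diagonal blocks. For $a<a'$, the block $A_{aa'}$ is zero in the marked columns and uniformly random elsewhere. The marked columns of $A$ form one fixed invertible matrix, so different choices have different row spaces. Hence
$$H(K)=\sum_{a<a'}m_a(b-m_{a'}).$$

Embedding is by back substitution.

> **Step 1.** Compute $s=M+A\tilde X$ and split it into blocks $s_1,\dots,s_t$.
>
> **Step 2.** For $a=t,t-1,\dots,1$, find the unique $y_a\in\Omega_a$ with $A_{aa}y_a=s_a+\sum_{a'>a}A_{aa'}y_{a'}$.
>
> **Step 3.** Output $X=\tilde X+y$, where $y=(y_1,\dots,y_t)$.

Then $AX=M$, and the distortion bound holds. For every key, the map $s\mapsto y$ is a bijection onto the same set $\Omega_1\times\dots\times\Omega_t$. Since $s$ is uniform and independent of $(\tilde X,K)$, the change $y$ is uniform on this set and independent of $(\tilde X,K)$. The same holds jointly for any number of embeddings. ∎

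Taking $r_a=R$ and $D_a=D$, and letting $t\to\infty$ slowly, gives the following.

**Corollary 7.** *Let $0<D<1/2$ and $0<R\le h(D)$. There are codes of asymptotic rate $R$ and distortion at most $D$ whose key has entropy $(\frac12-o(1))m(N-m)$ and is independent of any number of pairs. In particular, $\kappa(R,D)\ge1/2$.*

Every key remains consistent with the observations, so the known-cover and stego-only unicity distances are both infinite.

The hidden entries also protect the messages. Suppose that the last block of a stego object is nonzero in some unmarked position, which fails with probability $2^{-(b-m_t)}$. Then the first $t-1$ blocks of its message are uniform given all observed pairs.

### B. The Optimal Tradeoff

**Theorem 8.** *Fix $\rho\ge0$. As $D\to0$,*
$$\kappa\big(h(D)-\rho D,\,D\big)=\Psi(\rho)+O_\rho\!\left(\frac{\log\log(1/D)}{\log(1/D)}\right).$$

*Proof.* The upper bound is Corollary 5, and the lower bound for $\rho=0$ is Corollary 7. Let $\rho>0$, let $D$ be small, and put $R=h(D)-\rho D$ and $\rho'=\rho-\sqrt D$.

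Consider the density $\varphi(x)=e^{\lambda x}/Z(\lambda)$ on $[0,1]$. The integral $\int\varphi\log\varphi$ increases continuously from $0$ to $\infty$ with $\lambda$. Choose $\lambda>0$ so that it equals $\rho'$. Then $\varphi$ lies between two positive constants depending only on $\rho$. By the choice of $\lambda$ and (17),
$$\int_0^1x\varphi(x)\,dx=\frac{\rho'\ln2+\ln Z(\lambda)}{\lambda}\ge\Psi(\rho')\ge\Psi(\rho)-D^{1/4}.\tag{18}$$

Take $t=\lceil\Lambda\rceil$. Let $D_a$ be the mean of $D\varphi$ on $[1-a/t,\,1-(a-1)/t]$, so that the $D_a$ have average $D$. By concavity of $h$ and (16),
$$\frac1t\sum_ah(D_a)\ge\int_0^1h(D\varphi)\ge D(\Lambda+\log e-\rho')-O_\rho(D^2)\ge R .$$
We can therefore take $r_a=\theta h(D_a)$, with $\theta\le1$ chosen so that the $r_a$ have average $R$.

By (16), $h(D_a)=\Lambda D_a(1+O_\rho(1/\Lambda))$. It follows that $r_a=R\,(D_a/D)(1+O_\rho(1/\Lambda))$, and in particular $r_a=O_\rho(D\Lambda)$. Theorem 6 now gives
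$$\kappa(R,D)\ge\big(1-O_\rho(1/\Lambda)\big)\,\frac1t\sum_a\Big(1-\frac at\Big)\frac{D_a}D\ge\int_0^1x\varphi(x)\,dx-O_\rho(1/\Lambda).$$
Inequality (18) completes the proof. ∎

In this limit, half of the key costs no embedding efficiency. Keeping $90\%$ costs about $1.88$ bits per change, and keeping $99\%$ costs about $5.20$ bits per change.

## IV. Application to Hamming Codes

The program F5 [4] embeds $r$ bits in a block of $b=2^r-1$ bits with at most one change. Take $t$ such blocks, with $r\ge2$, and fill the upper triangle of the check matrix as in Section III. Each $\Omega_a$ is now the ball of radius one. The changes have exactly the same distribution as for $t$ separate Hamming codes, with $D=2^{-r}$. The key is independent of all pairs and has entropy
$$H(K)=\binom t2r(b-r)=\frac12\Big(1-\frac1t\Big)m(N-m).$$

For example, $r=3$ and $t=1000$ give $H(K)=5{,}994{,}000$ bits. The total redundancy of one embedding is $7000\,h(1/8)-3000\approx805$ bits. Bound (1) therefore guarantees a unicity distance of about $7400$ pairs, while the true value is infinite.

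For large $r$, no other key space with this change distribution does substantially better. In Theorem 1 we have $\Lambda=r$, $q_i=D$ and $m\ge rDN$, so $\Delta\le DN(\log r+7)$. As $t\to\infty$, the residual equivocation of any such key space is at most
$$\Big(\tfrac12+O\Big(\frac{\log r}{r}\Big)+o(1)\Big)\,m(N-m).$$

## V. Conclusion

For binary matrix embedding with uniform messages, the lower bound on the unicity distance can be improved to infinity at every rate up to capacity, with a key of half the largest possible size. In the low-rate limit one half is optimal at zero redundancy, and $\Psi(\rho)$ is optimal at a redundancy of $\rho$ bits per change.

The upper bound has two limitations. Its error term decreases slowly, so it does not determine $\kappa$ at any fixed rate. We conjecture that $\kappa(h(D),D)=1/2$ for every $0<D<1/2$. It also allows the attacker unlimited data and computation. How many pairs are needed to reach the residual equivocation is left open.
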